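# A short proof of the Gram low-rank approximation error bound (and why it needs no spectral gaps)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix $A$, a rank-$k$ approximation can be obtained by projecting its rows onto the $k$ leading eigenvectors of the Gram matrix $A^TA$. Suppose that these eigenvectors are computed with a backward error of order $u\|A\|^2$, and that the rank-$k$ truncated SVD $\bar A$ has relative error at most $\varepsilon$. Mary has proved a blockwise bound which implies that the relative error of the method is then at most of order $\varepsilon+\min(\kappa(\bar A)u,\sqrt u)$. His proof groups the singular values into well separated clusters and applies the Davis–Kahan theorem to each. We prove the same bounds in a few lines, by estimating the error one row at a time in the singular basis of $A$. The only perturbation result used is Weyl's inequality. We also show that if $k$ is chosen from the computed eigenvalues instead, the bounds remain true for $\varepsilon\ge\sqrt u$, while for smaller $\varepsilon$ they can fail and are restored by one extra term.

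**Key words.** low-rank approximation, Gram matrix, rounding error analysis, singular value decomposition, Weyl's inequality

**AMS subject classifications.** 65F55, 65G50, 65F15

## 1. Introduction

Consider a nonzero matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, with singular value decomposition (SVD) $U\Sigma V^T$, singular values $\sigma_1\ge\dots\ge\sigma_n$, and right singular vectors $v_1,\dots,v_n$. Write $\bar A$ for the SVD truncated to rank $k$, and $\kappa(\bar A)=\sigma_1/\sigma_k$. For a threshold $\varepsilon>0$, we are interested in ranks such that

$$\|A-\bar A\|\le\varepsilon\|A\|. \tag{1.1}$$

The $v_j$ are eigenvectors of $G=A^TA$, so $\bar A$ can be recovered from an eigenvalue decomposition (EVD) of this $n\times n$ matrix. The resulting Gram low-rank approximation (Gram LRA) is given in Algorithm 1.1. It is inexpensive for tall matrices and is widely used to compress tensors [1, 7, 10].

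---

**Algorithm 1.1** Gram low-rank approximation.

**Input:** $A\in\mathbb R^{m\times n}$ and a rank $k$.
**Output:** the approximation $(A\bar W)\bar W^T$, in factored form.

1. Form $G=A^TA$.
2. Compute its EVD $W\Lambda W^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.
3. Let $\bar W$ consist of the first $k$ columns of $W$, and return $A\bar W$ and $\bar W$.

---

Forming $G$ squares the condition number. Nevertheless, Mary [9, Thm. 3.1] has shown that in precision $u$, and under (1.1), the relative error of Gram LRA is at most of order $\varepsilon+\min(\kappa(\bar A)u,\sqrt u)$. He derives this from a finer bound with one term for each cluster of singular values. The clusters are constructed so as to be separated by gaps adapted to their magnitude. The error is expanded in the associated projectors, each projector is controlled by a variant of the Davis–Kahan theorem [3, 12], and the last cluster, which may have no gap, is treated separately. We know of no other proof of this theorem.

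The purpose of this article is to obtain both of Mary's bounds, in the same error model, without any of these steps. With $P=I-\bar W\bar W^T$, the error is $AP$. We observe that $GP$ is small, and that the $j$th row of $V^TGP$ is exactly $\sigma_j$ times the $j$th row of $U^TAP$. Dividing by $\sigma_j$ gives the result.

Several earlier ideas are close to this one. Drineas, Kannan, and Mahoney [5, Thm. 3] bound $\|AP\|_2^2$ by $\sigma_{k+1}^2$ plus twice the error in the Gram matrix; see also Drineas and Ipsen [4], who stress that low-rank approximation needs no gap. That estimate accounts for the term $\sqrt u$, but not for the term $\kappa(\bar A)u$ or for the finer bound. It amounts to bounding $PGP$, and our point is to bound $GP$ instead. Multiplying an eigenvector equation by a projector of the perturbed matrix is itself a classical device, which underlies the Davis–Kahan theorem and the gap-free Wedin theorem of Allen-Zhu and Li [2, Lem. B.3]. Finally, Reiss and Wahl [11, Lem. 2.6 and Cor. 2.8] split the expected excess error of principal component analysis over the eigenvectors, and take the better of two estimates for each. We proceed similarly, but none of these results is used in the proof.

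Section 2 recalls the error model. Section 3 contains the proof, whose outcome is recorded in Theorem 3.1. Section 4 examines what changes when $k$ is selected from the computed eigenvalues, in which case (1.1) may not hold. Section 5 concludes.

We write $\|\cdot\|$ for the Frobenius norm (the Euclidean norm for vectors) and $\|\cdot\|_2$ for the spectral norm. A positive number divided by zero is taken to be $+\infty$.

## 2. Technical preliminaries

**2.1. Assumptions.** We adopt the model of [9, sect. 2.1]. The matrix $W=[w_1\dots w_n]$ is orthogonal, the product $A\bar W$ is exact, and the errors committed in steps 1 and 2 are collected in a symmetric matrix $\Delta G$:

$$W\Lambda W^T=G+\Delta G,\qquad \|\Delta G\|\le\eta:=c_{m,n}u\|A\|^2. \tag{2.1}$$

Here $c_{m,n}\ge1$ depends only on the dimensions. We take $1\le k<n$, since the error is zero for $k=n$.

**2.2. Eigenvalue perturbation.** Weyl's inequality [6, sect. 4.3] says that the $j$th largest eigenvalues of two symmetric matrices $B$ and $C$ differ by at most $\|B-C\|_2$. Under (2.1) it gives

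$$|\lambda_j-\sigma_j^2|\le\eta,\qquad j=1\colon n. \tag{2.2}$$

## 3. A rowwise error analysis

**3.1. Analysis.** Let $P=I-\bar W\bar W^T$. We have $(G+\Delta G)P=\sum_{j>k}\lambda_jw_jw_j^T$, so (2.1) and (2.2) yield

$$\|GP\|_2\le\max_{j>k}|\lambda_j|+\eta\le\sigma_{k+1}^2+2\eta. \tag{3.1}$$

The error has the same norm as $U^TAP=\Sigma V^TP$. Summing over the rows of this matrix,

$$\|AP\|^2=\sum_{j=1}^n\rho_j^2,\qquad \rho_j:=\sigma_j\|v_j^TP\|\le\sigma_j. \tag{3.2}$$

Since $\sigma_j^2v_j^T=v_j^TG$, bound (3.1) gives $\sigma_j\rho_j=\|v_j^TGP\|\le\sigma_{k+1}^2+2\eta$. For $j\le k$ and $\sigma_j>0$, we divide by $\sigma_j\ge\sigma_{k+1}$ to get $\rho_j\le\sigma_{k+1}+2\eta/\sigma_j$. As also $\rho_j\le\sigma_j$, we have for all $j\le k$

$$\rho_j\le\sigma_{k+1}+\mu_j,\qquad \mu_j:=\min\Big(\frac{2\eta}{\sigma_j},\sigma_j\Big). \tag{3.3}$$

We use (3.3) for $j\le k$ and $\rho_j\le\sigma_j$ for $j>k$. The triangle inequality in $\mathbb R^n$ then gives

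$$\|AP\|\le\Big(k\sigma_{k+1}^2+\sum_{j>k}\sigma_j^2\Big)^{1/2}+\sum_{j=1}^k\mu_j\le\sqrt{k+1}\,\|A-\bar A\|+\sum_{j=1}^k\mu_j. \tag{3.4}$$

This completes the error analysis. It remains only to express (3.4) in the notation of [9].

There, $\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ is cut into consecutive blocks $\Sigma_1,\dots,\Sigma_q$ by the following rule. A block starting at index $r$ ends at the first $s\ge r$ such that $\sigma_s^2-\sigma_{s+1}^2\ge\sigma_r^2/(2k)$, or at $k$ if that comes first. Inside the block $\Sigma_i$ starting at $r$, the squares thus decrease fewer than $k$ times, each time by less than $\sigma_r^2/(2k)$. Hence every $\sigma_j$ in the block satisfies $\sigma_j^2\ge\sigma_r^2/2$, so that $\sigma_j\le\|\Sigma_i\|\le\sqrt{2k}\,\sigma_j$ and

$$\mu_j\le2\sqrt{2k}\,c_{m,n}M_i,\qquad M_i:=\min\Big(u\frac{\|A\|^2}{\|\Sigma_i\|},\|\Sigma_i\|\Big). \tag{3.5}$$

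Moreover, $M_i\le\sqrt u\,\|A\|$, because the minimum of two numbers is at most their geometric mean. Since $\|\Sigma_i\|\ge\sigma_k$ and $\|A\|\le\sqrt n\,\sigma_1$, we also have $M_i\le\sqrt n\,\kappa(\bar A)u\|A\|$. Therefore

$$M_i\le\sqrt n\,\min\big(\kappa(\bar A)u,\sqrt u\big)\|A\|. \tag{3.6}$$

**3.2. Summary and discussion.** There are at most $k$ blocks, each with at most $k$ entries, so (3.4)–(3.6) prove the following result.

**Theorem 3.1.** *Let $\bar A$ be the rank-$k$ truncated SVD of $A\in\mathbb R^{m\times n}$, and let $\bar W$ be computed by Algorithm 1.1 under the assumptions of Subsection 2.1. Then*

$$\|A-A\bar W\bar W^T\|\le\sqrt{k+1}\,\|A-\bar A\|+\sum_{j=1}^k\min\Big(2c_{m,n}u\frac{\|A\|^2}{\sigma_j},\sigma_j\Big). \tag{3.7}$$

*If $k$ satisfies (1.1), and $\Sigma_1,\dots,\Sigma_q$ are the blocks defined above, then*

$$\|A-A\bar W\bar W^T\|\le c_{m,n,k}\Big(\varepsilon\|A\|+\sum_{i=1}^q\min\Big(u\frac{\|A\|^2}{\|\Sigma_i\|},\|\Sigma_i\|\Big)\Big) \tag{3.8}$$

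$$\le c'_{m,n,k}\Big(\varepsilon+\min\big(\kappa(\bar A)u,\sqrt u\big)\Big)\|A\|, \tag{3.9}$$

*where $c_{m,n,k}=(2k)^{3/2}c_{m,n}$ and $c'_{m,n,k}=k\sqrt n\,c_{m,n,k}$.*

Bounds (3.8) and (3.9) are the two conclusions of [9, Thm. 3.1]. Bound (3.7) implies them and holds for every $k$, with no reference to a partition.

The proof also shows why gaps play no role. Rounding errors can mix two eigenvectors with close eigenvalues. If both are kept, $P$ does not change, and (3.1) involves only $P$. If one is discarded, their singular values are at the level of the truncation error, which the term $\sigma_{k+1}$ in (3.3) pays for. As for the single power of $\kappa(\bar A)$, it arises because passing from a row of $V^TGP$ to a row of $U^TAP$ takes a single division by $\sigma_j$.

The unsymmetric variant mentioned in [9, sect. 2.1] needs no new argument. There one computes an SVD $G+\Delta G=T\Lambda W^T$, so $\|(G+\Delta G)P\|_2=\lambda_{k+1}$. Weyl's inequality for singular values [6, sect. 7.3] gives (2.2) again, hence (3.1), and the rest is unchanged.

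## 4. Choosing the rank from the computed eigenvalues

Condition (1.1) is the one by which the rank is introduced in [9, sect. 1], and the proof given there relies on it, in the derivation of [9, eqs. (3.1) and (3.8)]. The pseudocode in [9], however, selects the smallest $k$ such that

$$\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}\le\varepsilon^2\|A\|^2. \tag{4.1}$$

For exact eigenvalues, (4.1) implies (1.1) with $n^{1/4}\varepsilon$ in place of $\varepsilon$, which affects only the constants. For computed eigenvalues the difference matters, and (4.1) cannot simply replace (1.1) in Theorem 3.1.

To see this, consider the following example in the style of Läuchli [8]:

$$A=\begin{bmatrix}1&1\\0&\sqrt u/2\end{bmatrix},\qquad G=\begin{bmatrix}1&1\\1&1+u/4\end{bmatrix},\qquad \varepsilon=u.$$

Rounding $G$ gives the matrix of all ones, whose exact EVD satisfies (2.1) with $\lambda_1=2$, $\lambda_2=0$, and $w_1=[1\ \ 1]^T/\sqrt2$. For small $u$, test (4.1) selects $k=1$, and the error is $\|Aw_2\|=\sqrt{u/8}$. But $\kappa(\bar A)=1$, so the right-hand sides of (3.8) and (3.9) are $O(u)$. No choice of constants makes these bounds valid as $u\to0$.

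The cause is a singular value that is lost when $G$ is formed, and one extra term accounts for it. By (2.2) and (4.1),

$$\sigma_{k+1}^2\le\varepsilon^2\|A\|^2+\eta.$$

If $\sigma_{k+1}>\varepsilon\|A\|$, dividing by $\sigma_{k+1}$ gives $\sigma_{k+1}\le\varepsilon\|A\|+\eta/\sigma_{k+1}$. In all cases, therefore,

$$\|A-\bar A\|\le\sqrt n\,\sigma_{k+1}\le\sqrt n\,c_{m,n}\tilde\varepsilon\|A\|,\qquad \tilde\varepsilon:=\varepsilon+\min\Big(u\frac{\|A\|}{\sigma_{k+1}},\frac{\sigma_{k+1}}{\|A\|}\Big).$$

Thus (1.1) holds with the threshold $\sqrt n\,c_{m,n}\tilde\varepsilon$. Applying Theorem 3.1 with this threshold, and noting that $\tilde\varepsilon\le\varepsilon+\sqrt u$, we obtain the following.

**Corollary 4.1.** *Under the assumptions of Subsection 2.1, suppose that the computed eigenvalues satisfy (4.1). Then (3.8) and (3.9) hold with $\tilde\varepsilon$ in place of $\varepsilon$ and with the constants multiplied by $\sqrt n\,c_{m,n}$. In particular, up to constants depending only on the dimensions, the relative error is always at most $\varepsilon+\sqrt u$, and (3.8) and (3.9) hold as written whenever $\varepsilon\ge\sqrt u$.*

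## 5. Conclusion

We have derived Mary's bounds for Gram LRA from Weyl's inequality and the identity $\sigma_j^2v_j^T=v_j^TG$. Each retained singular value contributes a rounding error of order at most $\min(u\|A\|^2/\sigma_j,\sigma_j)$, however close it lies to its neighbors. When the rank is determined from the computed eigenvalues, the first discarded singular value contributes one more term of the same form.

## References

[1] H. Al Daas, G. Ballard, and L. Manning, *Parallel tensor train rounding using Gram SVD*, in 2022 IEEE International Parallel and Distributed Processing Symposium (IPDPS), 2022, pp. 930–940.

[2] Z. Allen-Zhu and Y. Li, *LazySVD: Even faster SVD decomposition yet without agonizing pain*, 2016, arXiv:1607.03463.

[3] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[4] P. Drineas and I. C. F. Ipsen, *Low-rank matrix approximations do not need a singular value gap*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 299–319, arXiv:1801.00670.

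[5] P. Drineas, R. Kannan, and M. W. Mahoney, *Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix*, SIAM J. Comput., 36 (2006), pp. 158–183.

[6] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, second ed., 2013.

[7] D. Kressner and C. Tobler, *Algorithm 941: Htucker—A MATLAB toolbox for tensors in hierarchical Tucker format*, ACM Trans. Math. Software, 40 (2014), pp. 1–22.

[8] P. Läuchli, *Jordan-Elimination und Ausgleichung nach kleinsten Quadraten*, Numer. Math., 3 (1961), pp. 226–240.

[9] T. Mary, *Error analysis of the Gram low-rank approximation (and why it is not as unstable as one may think)*, preprint hal-04554516. All references are to the version of April 20, 2024.

[10] I. V. Oseledets and E. E. Tyrtyshnikov, *Breaking the curse of dimensionality, or how to use SVD in many dimensions*, SIAM J. Sci. Comput., 31 (2009), pp. 3744–3759.

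[11] M. Reiss and M. Wahl, *Nonasymptotic upper bounds for the reconstruction error of PCA*, Ann. Statist., 48 (2020), pp. 1098–1123. Numbering follows arXiv:1609.03779.

[12] Y. Yu, T. Wang, and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika, 102 (2015), pp. 315–323.
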